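# Coalition structure generation without knowing the player types

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal coalition structure can be computed in polynomial time if the players fall into a constant number of known types, but finding the types can take exponentially many value queries. We ask how much social welfare can be guaranteed without finding them. For monotonic games on $n$ players, we analyze one algorithm: order the players at random and compute the best partition into intervals. It makes $O(n^2)$ queries and attains, in expectation, a $1/k$ fraction of the optimum in every game with $k$ types. For $k=o(n/\log n)$, no algorithm with polynomially many queries has ratio $k-\varepsilon$ for a fixed $\varepsilon>0$. On linear games with an unknown desirability order the algorithm has ratio $\log_2(n+1)$, which is optimal for polynomially many queries up to an additive $O(\log\log n)$. Finally, for every desirability preorder whose equivalence classes have $\omega(\log n)$ players, we determine the best such ratio within a factor of $2+o(1)$.

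## 1 Introduction

A coalitional game assigns a value $v(C)$ to each coalition $C$ of a set of $n$ players. The *coalition structure generation problem*, OptCS, asks for a partition of the players with maximum total value. When $v$ is an arbitrary oracle, any worst-case guarantee requires an exponential search [15].

One way around this is to assume that many players are interchangeable. Shrot et al. [16] studied games with few *player types*. Aziz and de Keijzer [2] and Ueda et al. [18] solved OptCS in time $n^{O(k)}$ when a partition into $k$ types is given. Aziz and de Keijzer also proved that finding this partition takes $\Omega(2^n/\sqrt n)$ queries, even for monotonic games with two types. Greco et al. [6] later showed that several stability concepts become intractable when the types are unknown.

However, in the hard instances of [2] the grand coalition is optimal. The types are hard to find there, but they are not needed. This suggests the question that we study: *what is the promise of few types worth to an algorithm that is not told the types?* The same question arises for *linear games*, also considered in [2], in which the players can be ranked by desirability. What is the promise of a ranking worth if the ranking is not given?

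For arbitrary monotonic games, results on combinatorial auctions give ratio $O(n/\sqrt{\log n})$ with polynomially many value queries [9]. Qiu and Weinberg [13] improved this to $O(n/\log n)$, matching a lower bound for auctions of Blumrosen and Nisan [3]. Auctions with few kinds of goods have been studied when the kinds are known [10]. We know of no earlier guarantee better than the general one for unknown types or for an unknown ranking.

**Contribution.** We analyze an algorithm, Shuffle, which orders the players uniformly at random and optimally cuts the ordering into intervals. It uses no information about the game other than the values of these intervals. All guarantees below are for monotonic games and for expected social welfare.

Our first result is that Shuffle has ratio $k$ on games with $k$ types. Its running time does not depend on $k$. In contrast, ratio $k-\varepsilon$ requires $\varepsilon 2^{\lfloor n/k\rfloor}/k^3-n$ queries, even for simple games. For fixed $k$ and $\varepsilon$, ratio $k-\varepsilon$ is also unattainable in polynomial time for games given as circuits, unless $\mathsf{NP}=\mathsf{RP}$.

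We then show that Shuffle has ratio $\log_2(n+1)$ on linear games, whereas polynomially many queries cannot beat $\log_2 n-\log_2\log n-O(1)$. Both bounds extend to games whose players can be divided into $d$ ranked groups.

Finally, let $u(i)$ be the number of players who are at least as desirable as $i$, and let $\Phi=\sum_i 1/u(i)$. Shuffle has ratio $2\Phi$ on every monotonic game. Conversely, for every preorder whose classes have $\omega(\log n)$ players, polynomially many queries cannot beat $(1-o(1))\Phi$. This holds even for algorithms that know the preorder up to the names of the players.

The components of the algorithm are classical. The dynamic program over intervals is due to Rothkopf et al. [14]. On simple games it reduces to the next-fit rule, which is used for bin covering in [1] and for weighted voting games in [2]. That rule has also been studied for bin covering on random inputs [5]. Our query lower bounds use the standard method of hiding a game behind a symmetric one [2, 3, 11]. What is new is the analysis of the algorithm and the fact that the bounds match.

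## 2 Preliminaries

### 2.1 Coalitional games

**Definition 1 (Coalitional games).** A *coalitional game* consists of a set $N$ of $n$ players and a function $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. It is *monotonic* if $C\subseteq D$ implies $v(C)\le v(D)$, and *symmetric* if $v(C)$ depends only on $|C|$. A *simple game* is a monotonic game with values in $\{0,1\}$ and $v(N)=1$. Its coalitions of value 1 are *winning*.

Monotonic games are nonnegative. The *majority game* is the simple game in which $S$ wins if and only if $|S|>n/2$.

**Definition 2 (Desirability and types).** We write $i\succeq j$ if $v(C\cup\{i\})\ge v(C\cup\{j\})$ for all $C\subseteq N\setminus\{i,j\}$. Players $i$ and $j$ have the same *type* if $i\succeq j$ and $j\succeq i$.

The relation $\succeq$ is transitive (see [17]). Indeed, let $i\succeq j\succeq l$ be distinct and let $i,l\notin C$. If $j\notin C$, the two inequalities combine directly. If $C=D\cup\{j\}$ with $j\notin D$, then $v(D\cup\{j,i\})\ge v(D\cup\{l,i\})\ge v(D\cup\{l,j\})$.

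**Definition 3 (Width and linear games).** A *chain* is a set of players who are pairwise comparable under $\succeq$. The *width* of a game is the least number of chains that partition $N$. A *linear game* is a simple game of width 1.

**Definition 4 (Covering).** A coalition $S$ *covers* a coalition $C$ if there is an injection $\varphi:C\to S$ with $\varphi(c)\succeq c$ for all $c\in C$.

**Lemma 1.** *In a monotonic game, if $S$ covers $C$, then $v(S)\ge v(C)$.*

*Proof.* Choose $\varphi$ with as many fixed points as possible. Suppose that $c=\varphi(c')$ belongs to $C$ and $c\ne c'$. Mapping $c'$ to $\varphi(c)$ and $c$ to itself is allowed by transitivity, and it creates another fixed point. Hence $\varphi$ fixes $C\cap\varphi(C)$ and maps $C\setminus\varphi(C)$ onto $\varphi(C)\setminus C$. Replacing the players of $C\setminus\varphi(C)$ one at a time gives $v(C)\le v(\varphi(C))\le v(S)$. ∎

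### 2.2 Problem definition

**Definition 5 (Approximating OptCS).** A *coalition structure* is a partition $\pi$ of $N$. Its *social welfare* is $\sum_{C\in\pi}v(C)$, and $\mathrm{OPT}(v)$ is the maximum social welfare. A randomized algorithm is *$\alpha$-optimal*, or has *ratio* $\alpha$, on a class of games if its expected social welfare is at least $\mathrm{OPT}(v)/\alpha$ for every $v$ in the class.

Except in Proposition 1, an algorithm is given $N$ and an oracle for $v$. Our query lower bounds allow adaptive queries, unlimited computation, and knowledge of the class.

We use two standard tail bounds for sampling without replacement [8]. Let $U\subseteq N$ be nonempty, let $S$ be a uniformly random coalition of a given size, and put $X=|S\cap U|$. Then

$$\Pr[X\ge \mathbb EX+x]\le e^{-2x^2/|U|}\qquad(x\ge0),\tag{1}$$

$$\Pr[X\ge(1+\varepsilon)\mu]\le e^{-\varepsilon^2\mu/3}\qquad(\mu\ge\mathbb EX,\ 0<\varepsilon\le1).\tag{2}$$

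## 3 Games with unknown player types

### 3.1 A general algorithm

The algorithm **Shuffle** draws a uniformly random ordering $\sigma=(\sigma_1,\dots,\sigma_n)$ of $N$. An *interval* is a set of players who are consecutive in $\sigma$. The algorithm queries all $n(n+1)/2$ nonempty intervals and computes

$$f(0)=0,\qquad f(b)=\max_{0\le a<b}\big(f(a)+v(\{\sigma_{a+1},\dots,\sigma_b\})\big).$$

It outputs a partition into intervals that attains $f(n)$. The queries are non-adaptive, and the computation takes $O(n^2)$ arithmetic operations. We write $\mathrm{ALG}(v)=\mathbb E f(n)$.

In a monotonic game, $f(n)$ is at least the total value of any family of disjoint intervals, because the gaps between them have nonnegative value. In a simple game, $n$ adaptive queries suffice to attain $f(n)$: scan the ordering and close the current coalition as soon as it wins.

**Theorem 1.** *Shuffle is $k$-optimal on monotonic games with at most $k$ player types.*

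*Proof.* We may assume that there are exactly $k$ types $T_1,\dots,T_k$. Let $C_1,\dots,C_m$ be an optimal coalition structure, and put $x_{ij}=|T_i\cap C_j|$. Throughout the proof, $(i,j)$ ranges over the pairs with $x_{ij}>0$.

Each type $i$ determines a way to cut $\sigma$. For increasing $j$, let $I_{ij}$ be the shortest interval that starts directly after the previous one and contains $x_{ij}$ players of $T_i$. The first interval starts at $\sigma_1$. These intervals exist because $\sum_jx_{ij}=|T_i|$. For fixed $i$ they are disjoint, so

$$k\,f(n)\ge\sum_{i,j}v(I_{ij}).\tag{3}$$

Let $P_{ij}$ be the shortest prefix of $\sigma$ that contains $x_{ij}$ players of $T_i$. We claim that the coalitions $I_{ij}$ and $P_{ij}$ have the same distribution.

Write $\sigma$ as a concatenation $B\,I_{ij}\,R$, and map it to $\sigma'=I_{ij}\,B\,R$. In $\sigma'$, the first block is the shortest prefix with $x_{ij}$ players of $T_i$. The block $B$ is the shortest interval following it with $\sum_{j'<j}x_{ij'}$ players of $T_i$, and is empty if this number is zero. Thus $\sigma$ can be recovered from $\sigma'$, and the map is a bijection on orderings. Since $P_{ij}(\sigma')=I_{ij}(\sigma)$, the claim follows.

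Now fix $j$. In every ordering, the longest of the prefixes $P_{ij}$ contains at least as many players of each type as $C_j$. It therefore covers $C_j$, and $\sum_i v(P_{ij})\ge v(C_j)$ by Lemma 1. Taking expectations in (3) gives

$$k\,\mathrm{ALG}(v)\ge\sum_j\mathbb E\sum_i v(P_{ij})\ge\sum_jv(C_j)=\mathrm{OPT}(v).\qquad∎$$

### 3.2 Difficulty of doing better

All our query lower bounds rest on the following lemma.

**Lemma 2.** *Let $v$ and $g$ be nonnegative games, with $g$ symmetric. Suppose that for every $s$, a uniformly random coalition $S$ of size $s$ satisfies $v(S)\ne g(S)$ with probability at most $\delta$. Then for every algorithm that makes at most $Q$ queries, the players of $v$ can be renamed so that its expected social welfare is at most*

$$\mathrm{OPT}(g)+(Q+n)\,\delta\,\mathrm{OPT}(v).$$

*Proof.* Fix the random choices of the algorithm and run it on $g$. It queries or outputs at most $Q+n$ coalitions. Now rename the players of $v$ uniformly at random. With probability at least $1-(Q+n)\delta$, the renamed game agrees with $g$ on all these coalitions. In that event the algorithm produces the same output on it, with welfare at most $\mathrm{OPT}(g)$. Otherwise its welfare is at most $\mathrm{OPT}(v)$. After averaging over the random choices, the bound holds for a random renaming, and hence for some fixed one. ∎

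**Theorem 2.** *Let $2\le k\le n$ and $0<\varepsilon\le k-1$. Every algorithm that is $(k-\varepsilon)$-optimal on simple games with at most $k$ types makes at least $\varepsilon2^{\lfloor n/k\rfloor}/k^3-n$ queries in the worst case.*

*Proof.* Partition $N$ into sets $T_1,\dots,T_k$ of size at least $t=\lfloor n/k\rfloor$. Let $S$ win if $|S|>n/2$ or if $S$ contains some $T_i$. This game has at most $k$ types. The sets $T_i$ give welfare $k$. Among $k+1$ disjoint winning coalitions, at least $k$ would contain a set $T_i$, and these would exhaust $N$. So the optimum is $k$.

Let $g$ be the majority game, for which $\mathrm{OPT}(g)=1$. A random coalition of size at most $n/2$ contains a given $T_i$ with probability at most $2^{-t}$. Lemma 2 with $\delta=k2^{-t}$ gives

$$1+\frac\varepsilon k\le\frac{k}{k-\varepsilon}\le1+(Q+n)k^22^{-t}.\qquad∎$$

For $k=o(n/\log n)$ and fixed $\varepsilon$, this bound is superpolynomial. The threshold also persists when the algorithm can inspect the description of the game. We show this with the method of Dobzinski and Vondrák [4], which encodes the hidden sets by a list-decodable code.

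**Proposition 1.** *Fix $k\ge2$ and $0<\varepsilon\le k-1$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm is $(k-\varepsilon)$-optimal on simple games with at most $k$ types that are given as Boolean circuits.*

*Proof.* Fix a prime $q\ge2k$. By [7], there is a polynomial-time encoding $E:\{0,1\}^r\to\mathbb F_q^t$ with the following property. Given $y\in\mathbb F_q^t$, one can list in polynomial time all $x$ for which $E(x)$ agrees with $y$ in at least $2t/q$ positions.

Let $\psi$ be a formula in $r$ variables with at most one satisfying assignment. Put $N=\{1,\dots,t\}\times\mathbb F_q$ and

$$T_i(x)=\{(p,E(x)_p+i):1\le p\le t\}\qquad(1\le i<k).$$

Let $S$ win if $|S|>n/2$, or if $S\supseteq T_i(x)$ for some $i$ and some $x$ that satisfies $\psi$.

We first show that this game can be evaluated in polynomial time. Let $|S|\le n/2$, fix $i$, and put $L_p=\{a:(p,a+i)\in S\}$. If some $L_p$ is empty, then $S$ contains no $T_i(x)$. Otherwise form $q!$ words whose $p$th letters run cyclically through $L_p$. If $T_i(x)\subseteq S$, the average agreement of these words with $E(x)$ is

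$$\sum_p\frac1{|L_p|}\ge \frac{t^2}{|S|}\ge \frac{2t}q.$$

Decoding all the words therefore produces $x$ as a candidate, and each candidate can be checked directly. So a circuit for the game can be built in polynomial time.

If $\psi$ is unsatisfiable, the game is the majority game and its optimum is 1. If $x$ satisfies $\psi$, then the $k-1$ sets $T_i(x)$ and the set of all remaining players are disjoint and winning. Each of them consists of players of one type. A $(k-\varepsilon)$-optimal algorithm then has expected welfare at least $1+\varepsilon/k$. It thus attains welfare at least 2 with probability at least $\varepsilon/(kn)$, which certifies satisfiability. By Valiant and Vazirani [19], such a one-sided test for formulas with at most one satisfying assignment implies $\mathsf{NP}=\mathsf{RP}$. ∎

**Observation 1.** Monotonicity cannot be dropped from Theorem 1. Let $v$ be 1 on a single coalition of size $\lfloor n/2\rfloor$ and 0 elsewhere. This game has two types. Lemma 2 with $g=0$ shows that $Q$ queries cannot give a ratio below $\binom n{\lfloor n/2\rfloor}/(Q+n)$.

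### 3.3 Applications of Theorem 1

As far as queries are concerned, randomness can be removed at an arbitrarily small loss.

**Corollary 1.** *For all $n\ge2$ and $0<\varepsilon<1$ there exists a list of $O(\varepsilon^{-2}n^3\log n)$ orderings with the following property. For every $k$ and every monotonic game with $k$ types, some listed ordering has a partition into intervals with welfare at least $(1-\varepsilon)\mathrm{OPT}(v)/k$.*

*Proof.* In the proof of Theorem 1, let $Z_j$ count the indices $i$ for which $I_{ij}$ has at least as many players of each type as $C_j$. That proof shows $\mathbb EZ_j\ge1$, and $0\le Z_j\le n$. As a function of the ordering, $Z_j$ is determined by $j$ and two ordered partitions of $N$. Hence there are at most $n^{2n+1}$ such functions.

Draw $R$ independent orderings. By Hoeffding's inequality, a given function has average below $1-\varepsilon$ with probability at most $e^{-2R\varepsilon^2/n^2}$. For some $R=O(\varepsilon^{-2}n^3\log n)$ there is thus a list on which all averages are at least $1-\varepsilon$. Now average the inequality $kf(n)\ge\sum_jZ_jv(C_j)$ over this list. ∎

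The proof of Theorem 1 also allows each coalition to have its own valuation function.

**Corollary 2.** *Consider a combinatorial auction with $n$ items and monotonic valuations that vanish on the empty set. Suppose that the items fall into $k$ classes, unknown to the seller, and that every bidder regards items of the same class as interchangeable. There is a universally truthful polynomial-time mechanism with ratio $k$ that makes $O(n^2)$ value queries per bidder.*

*Proof.* Fix an order of the bidders and shuffle the items. Optimize by dynamic programming over the allocations that give consecutive, possibly empty, intervals to the bidders in their order. This range does not depend on the bids, so VCG payments make the mechanism truthful for each ordering [12]. For the ratio, repeat the proof of Theorem 1 with $C_j$ the optimal bundle of bidder $j$, evaluating $C_j$, $I_{ij}$ and $P_{ij}$ by that bidder's valuation. Leftover items go to the last bidder. ∎

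## 4 Linear games and games of bounded width

A linear game can have $n$ types, in which case Theorem 1 says little. We now analyze Shuffle in a second way, by counting how many disjoint intervals cover one given coalition.

Fix a monotonic game and a nonempty coalition $C$. Let $L_C$ be the length of the shortest prefix of $\sigma$ that covers $C$. Let $M_C\ge1$ be the maximum number of disjoint intervals that each cover $C$. Put

$$\lambda(C)=\frac{\mathbb E L_C}{n+1}\in(0,1).$$

**Lemma 3.** $\mathbb E\big[1/(M_C+1)\big]\le\lambda(C)$.

*Proof.* Scan $\sigma$ from the left, closing a block as soon as it covers $C$. By induction, the $j$th block ends no later than the $j$th interval of any disjoint family of covering intervals. So the scan produces exactly $M_C$ blocks. Write $\sigma=B_1\cdots B_{M_C}R$, where the possibly empty remainder $R$ does not cover $C$.

Condition on $M_C=m$, and let $\ell_m$ be the conditional expectation of $L_C=|B_1|$. If we exchange $B_1$ and $B_j$, the scan of the new ordering finds the same blocks in exchanged order. The exchange is therefore an involution on the orderings with $M_C=m$. Hence every $|B_j|$ has conditional expectation $\ell_m$.

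Let $L'_C$ be the length of the shortest suffix that covers $C$. Then $L'_C\ge|R|+1$. Reversing the ordering preserves $M_C$ and exchanges $L_C$ with $L'_C$. So $L'_C$ also has conditional expectation $\ell_m$.

Taking conditional expectations in $n+1\le|B_1|+\dots+|B_m|+L'_C$ gives $1/(m+1)\le\ell_m/(n+1)$. The lemma follows by averaging over $m$. ∎

**Lemma 4.** *Every nonempty coalition $C$ satisfies*

$$v(C)\le\mathrm{ALG}(v)\cdot\min\Big\{2\lambda(C),\ \log_2\frac1{1-\lambda(C)}\Big\}.$$

*Proof.* Write $\lambda=\lambda(C)$. Lemma 1 gives $\mathrm{ALG}(v)\ge v(C)\,\mathbb EM_C$. If $\lambda\ge1/2$, both terms of the minimum are at least 1, and the claim follows from $M_C\ge1$.

Let $\lambda<1/2$. Lemma 3 and Jensen's inequality give $\mathbb EM_C+1\ge1/\lambda$, so $1/\mathbb EM_C\le\lambda/(1-\lambda)$. This is at most $2\lambda$. It also equals $z-1$ for $z=1/(1-\lambda)\in[1,2]$, and $z-1\le\log_2z$ on that interval by concavity. ∎

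It remains to estimate $\lambda(C)$. Partition $N$ into chains, and list each chain in order of nonincreasing desirability. Let $r(i)\ge1$ be the position of player $i$ in its chain.

**Lemma 5.** $\displaystyle 1-\lambda(C)\ge\prod_{i\in C}\frac{r(i)}{r(i)+1}$.

*Proof.* Generate $\sigma$ by giving the players independent uniform arrival times in $[0,1]$. The sorted times are independent of $\sigma$, and the $\ell$th of them has mean $\ell/(n+1)$. Hence $\lambda(C)=\mathbb E\tau$, where $\tau$ is the first time at which the players who have arrived cover $C$.

Consider one chain and identify its players with their positions. Let $c_1<\dots<c_m$ be the members of $C$ in this chain, which we call *targets*. When a player $p$ of the chain arrives, match it to the smallest unmatched target $c\ge p$, if there is one.

Suppose that $q\ge1$ targets are unmatched and that the largest of them is $c_\ell$, so $\ell\ge q$. The next match occurs at the next arrival from $\{1,\dots,c_\ell\}$. Every earlier arrival from this set was matched to a target smaller than $c_\ell$, because $c_\ell$ was available and is still unmatched. Exactly $\ell-q$ such targets are matched. Thus at least $c_\ell-(\ell-q)\ge c_q$ players of $\{1,\dots,c_\ell\}$ have yet to arrive.

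Let $s$ be the time of the latest match, with $s=0$ initially, and let $s'$ be the time of the next match. Given the history up to $s$, the remaining arrival times are independent and uniform in $[s,1]$. So $s'$ is the minimum of at least $c_q$ such times, and

$$\mathbb E[\,1-s'\mid\text{history up to }s\,]\ge(1-s)\frac{c_q}{c_q+1}.$$

Apply this for $q=m,\dots,1$. If $\tau_h$ is the time at which all targets of chain $h$ are matched, we obtain $\mathbb E[1-\tau_h]\ge\prod_q c_q/(c_q+1)$. A chain without targets has $\tau_h=0$.

Together the matchings form a covering injection, so $\tau\le\max_h\tau_h$. Therefore $1-\tau\ge\prod_h(1-\tau_h)$. The times $\tau_h$ are independent, and taking expectations finishes the proof. ∎

**Theorem 3.** *Shuffle has ratio $d\log_2(1+n/d)$ on monotonic games of width at most $d$. In particular, it has ratio $\log_2(n+1)$ on linear games.*

*Proof.* By Lemmas 4 and 5,

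$$v(C)\le\mathrm{ALG}(v)\sum_{i\in C}\log_2\frac{r(i)+1}{r(i)}.$$

Sum over an optimal coalition structure. For chains of sizes $n_1,\dots,n_d\ge0$, the logarithms telescope to $\sum_h\log_2(n_h+1)$. By concavity this is at most $d\log_2(1+n/d)$. ∎

For weighted voting games, next-fit has ratio 2 [1, 2]. For linear games the logarithm is necessary, and so is its base.

**Theorem 4.** *Let $1\le d\le n$ and $b=\lceil2\ln(Q+n)\rceil$, where $Q\ge1$. If an algorithm makes at most $Q$ queries and is $\alpha$-optimal on simple games of width at most $d$, then*

$$\alpha\ge d\Big(\log_2\frac n{bd}-8\Big).$$

*Proof.* Put $h=\lfloor\log_2(n/(64bd))\rfloor$. If $h<1$ there is nothing to prove. Define

$$z_0=0,\qquad z_j=\lceil\sqrt2\,z_{j-1}\rceil+2,\qquad a_j=bz_j^2.$$

Since $z_j+8\le\sqrt2\,(z_{j-1}+8)$, we have $a_j<64b\,2^j$, and hence $a_h\le\lfloor n/d\rfloor$. Moreover, $z_j^2-2z_j\ge(z_j-2)^2\ge2z_{j-1}^2$ for $j\ge1$. This gives

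$$a_j-a_{j-1}\ge a_j/2+bz_j.\tag{4}$$

Arrange the players in $d$ lists of length at least $\lfloor n/d\rfloor$. Let $S$ win if $|S|>n/2$, or if for some list and some $1\le j\le h$ it contains at least $a_j-a_{j-1}$ of the first $a_j$ players of that list. Replacing a player by an earlier player of the same list preserves winning. So each list is a chain. In each list, the players in positions $a_{j-1}+1,\dots,a_j$ form a winning coalition. Thus $dh\le\mathrm{OPT}(v)\le n$.

By (1) and (4), a random coalition of size at most $n/2$ meets the condition for a given list and a given $j$ with probability at most $e^{-2b}$. Apply Lemma 2 with the majority game and $\delta=ne^{-2b}\le n(Q+n)^{-4}$. For some renaming, the expected welfare is at most $1+1/n$. Hence

$$\alpha\ge\frac{dh}{1+1/n}\ge dh-1\ge d(h-1)\ge d\Big(\log_2\frac n{bd}-8\Big).\qquad∎$$

With polynomially many queries, the best ratio for linear games therefore lies between $\log_2n-\log_2\log n-O(1)$ and $\log_2(n+1)$. If $d\le n^{1-\eta}$ for a fixed $\eta>0$, the best ratio for width $d$ is $(1+o(1))\,d\log_2(n/d)$.

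## 5 Games with arbitrary desirability relations

Types and rankings are both special preorders. We now consider a promise given by an arbitrary preorder.

**Definition 6 (Valid preorder).** A preorder $\trianglerighteq$ on $N$ is *valid* for a game if $i\trianglerighteq j$ implies $i\succeq j$. We denote by $\mathcal G(\trianglerighteq)$ the class of monotonic games for which $\trianglerighteq$ is valid after some renaming of the players. We put

$$u(i)=|\{j:j\trianglerighteq i\}|,\qquad\Phi(\trianglerighteq)=\sum_{i\in N}\frac1{u(i)}.$$

An equivalence relation with $k$ classes has $\Phi=k$. A total order has $\Phi=1+\frac12+\dots+\frac1n$. Every monotonic game belongs to $\mathcal G(\succeq)$ for its own desirability relation.

**Theorem 5.** *For every preorder $\trianglerighteq$, Shuffle is $2\Phi(\trianglerighteq)$-optimal on $\mathcal G(\trianglerighteq)$.*

*Proof.* Renaming does not affect $\mathrm{ALG}(v)$, so assume that $\trianglerighteq$ is valid. We first show that $\lambda(C\cup D)\le\lambda(C)+\lambda(D)$ for disjoint nonempty coalitions $C$ and $D$.

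Given $\sigma$, keep its first $L_C(\sigma)$ players in place and reverse the rest. Call the result $\sigma'$. This map is an involution, so $\sigma'$ is uniformly distributed. Let $L'_D(\sigma)$ be the length of the shortest suffix of $\sigma$ that covers $D$. Then

$$L_{C\cup D}(\sigma')\le L_C(\sigma)+L'_D(\sigma).$$

This is trivial if the right side exceeds $n$. Otherwise, $\sigma'$ begins with a block that covers $C$, followed directly by a disjoint block that covers $D$. Since $L'_D$ has the same distribution as $L_D$, taking expectations proves the claim.

A prefix covers $\{i\}$ as soon as it contains one of the $u(i)$ players $j\trianglerighteq i$. The first of them has expected position $(n+1)/(u(i)+1)$. Hence $\lambda(C)\le\sum_{i\in C}1/u(i)$. By Lemma 4, $v(C)\le2\,\mathrm{ALG}(v)\sum_{i\in C}1/u(i)$, and it remains to sum over an optimal coalition structure. ∎

The theorem applies, for example, when players are compared by several unobserved attributes.

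**Corollary 3.** *Let the players have independent uniform attribute vectors in $[0,1]^m$, and let $\trianglerighteq$ be the coordinatewise order. The ratio $2\Phi(\trianglerighteq)$ that Shuffle guarantees on $\mathcal G(\trianglerighteq)$ has expectation at most $2(1+\ln n)^m$.*

*Proof.* Condition on player $i$ having the vector $(1-p_1,\dots,1-p_m)$, and put $p=\prod_lp_l$. Then $u(i)-1$ is binomial with parameters $n-1$ and $p$. The conditional expectation of $n/u(i)$ is therefore

$$\frac{1-(1-p)^n}{p}\le\min\{n,1/p\}\le\prod_l\min\{n,1/p_l\}.$$

The factors on the right are independent and each has mean $1+\ln n$. ∎

When the equivalence classes are not too small, $\Phi$ is also a lower bound, whatever the shape of the preorder.

**Theorem 6.** *Let every equivalence class of $\trianglerighteq$ have at least $t$ players, and let $0<\varepsilon\le1$. If an algorithm makes at most $Q$ queries and is $\alpha$-optimal on $\mathcal G(\trianglerighteq)$, then*

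$$\alpha\ge\frac{\Phi(\trianglerighteq)}{1+\varepsilon+(Q+n)\,n^2e^{-\varepsilon^2t/6}}.$$

*In particular, $\alpha\ge(1-o(1))\Phi(\trianglerighteq)$ if $Q$ is polynomial and $t=\omega(\log n)$.*

*Proof.* For an equivalence class $T$, let $U_T$ be the set of players $j$ with $j\trianglerighteq i$ for $i\in T$. Put $w_T=|T|/|U_T|$, so that $\sum_Tw_T=\Phi$. Define $g(S)=(1+\varepsilon)|S|/n$ and

$$v(S)=\max\Big(\{g(S)\}\cup\{w_T:|S\cap U_T|\ge|T|\}\Big).$$

This game is monotonic. If $i\trianglerighteq j$, replacing $j$ by $i$ does not decrease any $|S\cap U_T|$, so $\trianglerighteq$ is valid. The partition into equivalence classes shows that $\mathrm{OPT}(v)\ge\Phi$, while $\mathrm{OPT}(g)=1+\varepsilon$.

Let $S$ be a random coalition of size $s$. If $v(S)\ne g(S)$, then $|S\cap U_T|\ge|T|$ for some class $T$ with $w_T>(1+\varepsilon)s/n$. For such a class, $\mathbb E|S\cap U_T|<|T|/(1+\varepsilon)$. By (2) with $\mu=|T|/(1+\varepsilon)\ge t/2$, the event has probability at most $e^{-\varepsilon^2t/6}$. Lemma 2 with $\delta=ne^{-\varepsilon^2t/6}$ now gives

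$$\frac1\alpha\le\frac{1+\varepsilon}\Phi+(Q+n)\,ne^{-\varepsilon^2t/6}.$$

Since $\Phi\le n$, the first claim follows. For the second, take $\varepsilon=(\ln n/t)^{1/4}$. ∎

**Observation 2.** Neither the constant 2 in Theorem 5 nor the constant 1 in Theorem 6 can be improved in general. For the latter, apply Theorem 1 to an equivalence relation.

For the former, take a class $T_0$ of size $kt$ above $k$ incomparable classes $T_1,\dots,T_k$ of size $(k+1)t$. Then $\Phi=1+k(k+1)/(2k+1)$. Let $S$ win if $|S|>n/2$, or if $|S\cap(T_0\cup T_i)|\ge(k+1)t$ for some $i\ge1$. The preorder is valid, and the optimum is at least $k$. By (1), Lemma 2 applies with the majority game and $\delta=ke^{-t/(4k+2)}$. For fixed $k$ and $t\to\infty$, polynomially many queries thus give ratio at least $k-o(1)$. Finally, $k/\Phi\to2$ as $k\to\infty$.

## 6 Conclusions

| Monotonic games, structure unknown | Ratio of Shuffle | Lower bound for polynomially many queries |
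|---|---|---|
| At most $k$ types | $k$ (Th. 1) | $k-o(1)$ if $k=o(n/\log n)$ (Th. 2) |
| Linear games | $\log_2(n+1)$ (Th. 3) | $\log_2n-\log_2\log n-O(1)$ (Th. 4) |
| Width at most $d$ | $d\log_2(1+n/d)$ (Th. 3) | $d\big(\log_2\frac n{d\log n}-O(1)\big)$ (Th. 4) |
| $\mathcal G(\trianglerighteq)$ | $2\Phi$ (Th. 5) | $(1-o(1))\Phi$ if all classes have size $\omega(\log n)$ (Th. 6) |

*Table 1. Approximability of OptCS with value queries.*

Player types and desirability orders help in coalition structure generation even when they cannot be found. One algorithm, which never tries to identify them, is optimal or nearly optimal under each promise in Table 1.

Three questions remain. The bounds for linear games differ by an additive $O(\log\log n)$. The list of orderings in Corollary 1 is not explicit. Finally, some condition on class sizes is needed in Theorem 6: the equality relation has $\Phi=n$, although ratio $O(n/\log n)$ is attainable [13]. We do not know the best ratio for general preorders with small classes.

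## References

1. S. F. Assmann, D. S. Johnson, D. J. Kleitman, and J. Y.-T. Leung. On a dual version of the one-dimensional bin packing problem. *Journal of Algorithms* 5, 1984.
2. H. Aziz and B. de Keijzer. Complexity of coalition structure generation. *AAMAS*, 2011. arXiv:1101.1007.
3. L. Blumrosen and N. Nisan. On the computational power of iterative auctions. *ACM EC*, 2005.
4. S. Dobzinski and J. Vondrák. From query complexity to computational complexity. *STOC*, 2012.
5. C. Fischer and H. Röglin. Probabilistic analysis of the dual next-fit algorithm for bin covering. arXiv:1512.04719, 2015.
6. G. Greco, E. Malizia, F. Scarcello, and L. Palopoli. Hard and easy $k$-typed compact coalitional games: the knowledge of player types marks the boundary. *ECAI*, 2012.
7. V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. *STOC*, 2000.
8. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
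9. R. Holzman, N. Kfir-Dahav, D. Monderer, and M. Tennenholtz. Bundling equilibrium in combinatorial auctions. *Games and Economic Behavior* 47, 2004.
10. P. Krysta, O. Telelis, and C. Ventre. Mechanisms for multi-unit combinatorial auctions with a few distinct goods. *Journal of Artificial Intelligence Research* 53, 2015.
11. V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *ACM EC*, 2008.
12. N. Nisan and A. Ronen. Computationally feasible VCG mechanisms. *Journal of Artificial Intelligence Research* 29, 2007.
13. F. V. Qiu and S. M. Weinberg. Settling the communication complexity of VCG-based mechanisms for all approximation guarantees. *STOC*, 2024. arXiv:2404.00831.
14. M. H. Rothkopf, A. Pekeč, and R. M. Harstad. Computationally manageable combinational auctions. *Management Science* 44, 1998.
15. T. Sandholm, K. Larson, M. Andersson, O. Shehory, and F. Tohmé. Coalition structure generation with worst case guarantees. *Artificial Intelligence* 111, 1999.
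16. T. Shrot, Y. Aumann, and S. Kraus. On agent types in coalition formation problems. *AAMAS*, 2010.
17. A. D. Taylor and W. S. Zwicker. *Simple Games: Desirability Relations, Trading, Pseudoweightings*. Princeton University Press, 1999.
18. S. Ueda, M. Kitaki, A. Iwasaki, and M. Yokoo. Concise characteristic function representations in coalitional games based on agent types. *IJCAI*, 2011.
19. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.
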